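\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{Thm}{Theorem}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\FL}{\mathcal{F}_{L}}
\newcommand{\Fsym}{\mathcal{F}_{\mathrm{sym}}}
\newcommand{\Fall}{\mathcal{F}_{\mathrm{all}}}

\title{\bf One segmentation for all aggregators in high-dimensional multiple change-point detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many ways of aggregating CUSUM statistics across a panel can be served by a single segmentation. The bottom-up method of Maeng, Wang and Fryzlewicz serves two, the $L_2$ and $L_\infty$ norms. We show that all norms can be served, at a cost that does not depend on the length of the data. Every $p$-dimensional sequence has a segmentation that is at least as good as every segmentation with $k$ change-points, simultaneously under all $L_q$ norms, all symmetric norms or all seminorms, and that uses respectively $O(k\sqrt{\log p})$, $O(k\log p)$ or $O(kp)$ change-points. All three orders are sharp. In particular, $O(kp)$ common change-points fit every linear combination of the $p$ series at least as well as its own best $k$ change-points. We also give a polynomial-time bottom-up algorithm that uses no thresholds. Under arbitrary noise, its squared error in every symmetric norm is within a factor $O(\log p)$ of the bound available when the norm or the noise levels are known. No estimator can improve the order of this factor.
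\end{abstract}

\section{Introduction}\label{sec:intro}

In panels of house prices, satellite images or brain signals, an abrupt change may affect one series, a group of series or nearly all of them. To compare two stretches of such data, a change-point method typically computes one CUSUM statistic per series and reduces the resulting vector to a number. This reduction, which we call the \emph{aggregator}, decides which changes are seen. The best aggregator depends on the shape of the change and on the noise, and neither is usually known.

We observe vectors in $\R^p$ following the model
\begin{equation}\label{model}
X_t=f_t+\varepsilon_t,\qquad t=1,\ldots,n.
\end{equation}
The signal $f$ is piecewise constant, with change-points $\eta_1<\cdots<\eta_N$ and jumps $\vartheta_\ell=f_{\eta_\ell+1}-f_{\eta_\ell}$. We put $\eta_0=0$, $\eta_{N+1}=n$ and $\delta_\ell=\min(\eta_\ell-\eta_{\ell-1},\eta_{\ell+1}-\eta_\ell)$. Our upper bounds assume nothing about the noise or about the relative sizes of $p$ and $n$.

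Aggregators in use include the $L_2$ norm \citep{hh}, the $L_\infty$ norm \citep{jirak}, other $L_q$ norms \citep{zws}, functions of the largest coordinates \citep{liu,yzf} and linear projections \citep{ws}. Several calibrated statistics are combined to adapt to sparsity by, among others, \citet{eh}, \citet{wf} and \citet{pcv}. Bottom-up merging under one criterion is studied by \citet{adhls,adls}, \citet{tguh} and \citet{park}. The BUHDA procedure of \citet{mwf} joins the two lines of work. It ranks candidate merges once by the $L_2$ norm and once by the $L_\infty$ norm, and postpones a merge if either rank is high. In effect each of two aggregators holds a veto, and one segmentation has to satisfy both.

In this paper, we ask what happens when every aggregator in a large family holds a veto. Suppose that each of them would be content with its own $k$ change-points. How many change-points are needed to satisfy them all? For $K$ aggregators one expects the answer $O(Kk)$. For an infinite family it is not clear that any bound free of $n$ exists, since the preferred locations move with the aggregator. Our contributions are as follows.

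\begin{enumerate}
\item We determine the answer up to absolute constants. It is $k\sqrt{\log p}$ for the $L_q$ norms, $k\log p$ for the symmetric norms and $kp$ for all seminorms (Theorem~\ref{thm1}). The comparison with the competing segmentations involves no approximation factor. It follows that one segmentation with $O(kp)$ change-points has a residual scatter matrix that lies below that of every segmentation with $k$ change-points in the positive semidefinite order. If randomization is allowed, we find the answer for every family (Theorem~\ref{thmB}).
\item We extend the merge rule of BUHDA to infinite families. The resulting tree requires no knowledge of the noise, and it satisfies estimation and localization bounds for all members of the family at once (Theorem~\ref{thm2}). The cost is a factor $\log p$ for the symmetric norms and $p$ for all seminorms. For estimation, we show that every procedure must pay these factors (Theorem~\ref{thm3}).
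\end{enumerate}

We know of no earlier result of either kind for an infinite family of aggregators. The closest segmentation results are those of \citet{adhls,adls}, who compete with the best $k$-piece fit under a single loss using $O(k)$ pieces. Solutions that are approximately optimal for many norms at once have been studied in scheduling and clustering; see \citet{azar} and \citet{gms}. The tools that we borrow are credited where they are used.

Section~\ref{sec2} formulates the question and describes the algorithm, and Section~\ref{sec3} states the results. The proofs and the extension to arbitrary families are in the Appendix. We report no simulations, and have not tried to optimize constants.

\section{Methodology}\label{sec2}

\subsection{Comparing segmentations under an aggregator}

A \emph{segmentation} is a set $P\subseteq\{1,\ldots,n-1\}$, where $h\in P$ separates time $h$ from time $h+1$. We write $(u,w]=\{u+1,\ldots,w\}$, and $\bar X_A$ for the mean of the data over an interval $A$. The sequence $X^P$ replaces each $X_t$ by the mean over its segment of $P$. An \emph{aggregator} is a seminorm $\nu$ on $\R^p$, and for a sequence $Y$ we put $\|Y\|_\nu^2=\sum_t\nu(Y_t)^2$.

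To compare two segmentations $P$ and $Q$, we fit their common refinement and measure how much of that fit each of them misses. We say that $P$ \emph{dominates} $Q$ under $\nu$ if
\begin{equation}\label{dom}
\|X^{P\cup Q}-X^P\|_\nu\le\|X^{P\cup Q}-X^Q\|_\nu .
\end{equation}
When $\nu(x)=\|Ax\|_2$ for a matrix $A$, Pythagoras' theorem shows that \eqref{dom} is equivalent to
\begin{equation}\label{rss}
\|X-X^P\|_\nu^2\le\|X-X^Q\|_\nu^2,
\end{equation}
the usual comparison of residual sums of squares. Definition \eqref{dom} extends this comparison to other aggregators while depending, as CUSUM statistics do, only on differences of segment means.

For a family $\F$ of aggregators, let $M(\F,k)$ be the least $M$ with the following property. For every $n$ and all $X_1,\ldots,X_n\in\R^p$, some $P$ with $|P|\le M$ dominates every $Q$ with $|Q|\le k$ under every $\nu\in\F$.

\subsection{Families of aggregators}\label{sec:fam}

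We study three nested families:
\begin{itemize}
\item $\FL$, the $L_q$ norms for $1\le q\le\infty$;
\item $\Fsym$, the norms that are invariant under permutations and sign changes of the coordinates;
\item $\Fall$, all seminorms. These include every projection, and every norm applied after a linear transformation such as PCA.
\end{itemize}

\paragraph{Example.}
Enlarging the family can improve the signal-to-noise ratio by a power of $p$. Define the \emph{noise level} of $\nu$ by
\begin{equation}\label{level}
\lambda_\nu=\max_{0\le u<w\le n}\;(w-u)^{-1/2}\,\nu\Big(\sum_{t=u+1}^w\varepsilon_t\Big).
\end{equation}
The ratio $\lambda_\nu^2/\nu(\vartheta)^2$ is the number of observations at which a jump $\vartheta$ reaches this level. Let $p=s^3$. Suppose that the noise is the sum of independent standard Gaussian entries, a standard Gaussian factor common to all series and independent over time, and one gross error of size $s$. Let $\vartheta$ have $s$ entries equal to $1$ and the rest zero. Up to logarithmic factors, the ratio is $p^{2/3}$ for both $L_2$ and $L_\infty$, it is $p^{4/9}$ for the best $L_q$ norm, and it is $1$ for the sum of the $s$ largest absolute entries.

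\medskip
A \emph{profile of dimension $d$} for $\F$ is a map $\Phi:\R^p\to\R^d$, not necessarily linear, such that each $\nu\in\F$ has a seminorm $\tilde\nu$ on $\R^d$ with
\begin{equation}\label{profile}
\nu(x)\le\tilde\nu(\Phi(x))\le2\nu(x)\qquad\text{for all }x\in\R^p.
\end{equation}
A family of $K$ aggregators has the profile $(\nu_1(x),\ldots,\nu_K(x))$, with $d=K$. For $\Fall$ the identity is a profile, with $d=p$.

For $\Fsym$ we use the standard dyadic rounding of a sorted vector \citep[see, e.g.,][]{cs}. Let $x_1^*\ge\cdots\ge x_p^*$ be the sorted absolute entries of $x$, and put
\[
\Phi(x)=(x_1^*,x_2^*,x_4^*,x_8^*,\ldots),\qquad d=\lfloor\log_2p\rfloor+1.
\]
Given $\phi=(\phi_0,\ldots,\phi_{d-1})$, let $y_i=\phi_j$ for $2^j\le i<2^{j+1}$, $i\le p$, and set $\tilde\nu(\phi)=\nu(y)$. If $\phi=\Phi(x)$, then $x_i^*\le y_i\le x^*_{\lceil i/2\rceil}$. The odd-indexed and even-indexed parts of the last vector each have norm at most $\nu(x)$. Since symmetric norms are monotone in the absolute entries, \eqref{profile} follows.

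\subsection{Bottom-up tree construction}\label{sec:tree}

Fix a profile $\Phi$ of dimension $d$. A \emph{dyadic block} is an interval $(i2^j,(i+1)2^j]$ with integers $i,j\ge0$. The \emph{contrasts} of an interval $J$ are the vectors
\[
Y_{B,J}=|B|^{1/2}(\bar X_B-\bar X_J),\qquad B\subseteq J\text{ a dyadic block}.
\]
There are at most $2|J|$ of them. We judge a candidate merge by all the contrasts of the segment that it would create, which stops errors from accumulating over the passes.

An infinite family casts its vetoes through a small set of representative contrasts. A \emph{volumetric spanner} \citep{hk} of a finite list of vectors is a sublist $\phi_1,\ldots,\phi_r$ such that every vector in the list equals $\sum_i\alpha_i\phi_i$ for some $\alpha$ with $\sum_i\alpha_i^2\le1$. Every finite list in $\R^d$ has a spanner with $r\le3d$, and one can be found by $O(d\log d)$ steps of local search \citep[Theorem~3.6]{bmv}.

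\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{a layer of consecutive segments $I_1,\ldots,I_L$, with $L\ge2$}
\KwOut{the next layer}
Form the candidates $J_i=I_i\cup I_{i+1}$, $i=1,\ldots,L-1$.\;
\For{each of $\lfloor(L-1)/(6d)\rfloor$ rounds}{
List $\Phi(Y)$ for all contrasts $Y$ of all candidates not yet vetoed.\;
Find a volumetric spanner of this list with at most $3d$ members.\;
Veto each candidate that supplied a member of the spanner.\;
}
From left to right, merge each candidate that was not vetoed, unless its left segment has just been merged.\;
\caption{Merge pass for a family of aggregators}\label{alg}
\end{algorithm}

Starting from the $n$ singletons, we apply Algorithm~\ref{alg} until one segment remains. For two aggregators, the spanner could be replaced by the largest remaining contrast in each norm. The two would then take turns to veto their highest-ranked candidate, which is a close relative of the rank rule of BUHDA. Removing representative sets repeatedly is the peeling device of \citet{ahy}.

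Given an upper bound $k\ge1$ on $N$, let $\hat P$ be the coarsest layer with at least $6d(2k+1)$ segments, or the layer of singletons if there is no such layer. We estimate the signal by $\hat f=X^{\hat P}$. The tree itself does not depend on $k$.

\subsection{Computational complexity}

In each pass at most half of the candidates are vetoed, and at least half of the others are merged. Hence there are $O(\log n)$ passes, each involving at most $4n$ contrasts, and $O(n/d)$ spanners are computed in total. For $\Fsym$ the tree takes $O(np\log p\log n)+n^2d^{O(1)}$ arithmetic operations. If $k$ is fixed in advance, each pass can stop after $2k+1$ rounds without affecting Theorem~\ref{thm2}. The second term then becomes $kn(\log n)d^{O(1)}$.

\section{Theoretical results}\label{sec3}

Throughout, $p\ge2$. The constants $c$ and $C$, and those implied by $\asymp$, are absolute. We first determine $M(\F,k)$ and then turn to estimation in model \eqref{model}.

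\begin{thm}\label{thm1}
For all $k\ge2$,
\[
M(\FL,k)\asymp k\sqrt{\log p},\qquad M(\Fsym,k)\asymp k\log p,\qquad M(\Fall,k)\asymp kp .
\]
The first relation remains true if $q$ is restricted to $[2,\infty]$. Moreover, every family with a profile of dimension $d$ satisfies $M(\F,k)\le Cdk$ for all $k\ge1$.
\end{thm}

Thus $L_2$ and $L_\infty$ together cost a constant factor, while the whole range between them costs $\sqrt{\log p}$. The case of $\Fall$ has a consequence that can be stated without aggregators. Let
\[
W(P)=\sum_{t=1}^n(X_t-X_t^P)(X_t-X_t^P)^\top ,
\]
and let $\preceq$ denote the positive semidefinite order.

\begin{cor}\label{cor}
For all $X_1,\ldots,X_n\in\R^p$ and $k\ge1$, there is a segmentation $P$ with $|P|\le Ckp$ such that
\[
W(P)\preceq W(Q)\qquad\text{for every $Q$ with }|Q|\le k .
\]
For each $n>kp$ there are data for which any such $P$ has $|P|\ge kp$.
\end{cor}

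So every linear combination of the series is fitted by $P$ at least as well as by its own optimal $k$ change-points. Pooling the optimal change-points of the $p$ individual series does not achieve this. Two series may share a large irregular component that determines both of their optimal segmentations, while their difference is a small step located elsewhere.

The upper bounds in Theorem~\ref{thm1} come from a fixed point. Each aggregator derives a threshold from a weighted collection of CUSUM statistics, and the collection is in turn a largest packing of the intervals that these thresholds declare significant. The argument proves existence only. We do not know whether a dominating segmentation of optimal order can be found in polynomial time. The next result shows that the computable tree of Section~\ref{sec:tree} suffices for estimation.

\begin{thm}\label{thm2}
Let $\F$ have a profile of dimension $d$, and let the data follow \eqref{model} with $N\le k$ and any noise sequence. Then $\hat P$ has at most $36dk$ segments. Simultaneously for all $\nu\in\F$,
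\begin{equation}\label{risk}
\|\hat f-f\|_\nu^2\le Cdk\lambda_\nu^2
\end{equation}
and
\begin{equation}\label{loc}
\min\big\{\mathrm{dist}(\eta_\ell,\hat P),\,\delta_\ell\big\}\;\nu(\vartheta_\ell)^2\le Cd\lambda_\nu^2,\qquad\ell=1,\ldots,N,
\end{equation}
where $\lambda_\nu$ is defined in \eqref{level}.
\end{thm}

The bounds hold for every realization, so the noise may be dependent across series and over time. In \eqref{loc}, each change-point benefits from whichever aggregator suits it best.

For comparison, take independent standard Gaussian noise, $p$ at most polynomial in $n$, $k\asymp N$ and $\F=\{L_2,L_\infty\}$. Theorem~\ref{thm2} gives $O(N)$ segments and, with probability tending to one, total squared error $O(N(p+\log n))$. For dense changes, both bounds in Theorem~1 of \citet{mwf} are larger by a factor $\log n$. In Theorem~\ref{thm2} that same factor pays for all of $\Fsym$. On the other hand, we use an upper bound on $N$ and do not estimate $N$. Also, for independent Gaussian noise of known variance, calibrated tests give sharper localization than \eqref{loc} \citep{pcv}.

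The factor $d$ in \eqref{risk} disappears in two situations. If $\nu$ is named in advance, we can apply Theorem~\ref{thm2} with $d=1$. If all the levels $\lambda_\nu$ are known, we can choose any $\tilde f$ with at most $k$ change-points whose residuals respect those levels. The triangle inequality on each interval where $\tilde f-f$ is constant then gives $\|\tilde f-f\|_\nu^2\le4(2k+1)\lambda_\nu^2$ for all $\nu$. When neither is known, the factor cannot be avoided, even by estimators that are not piecewise constant.

\begin{thm}\label{thm3}
Let $\F=\Fsym$ and $d=\lfloor\log_2p\rfloor+1$, or let $\F=\Fall$ and $d=p$. There are absolute constants $c>0$ and $p_0$ such that the following holds for $p\ge p_0$, $k\ge2$ and $n\ge n_0(p,k)$. For every estimator $\tilde f$, there are a signal $f$ with at most $k$ change-points, i.i.d.\ noise vectors with a bounded symmetric distribution, and $\nu\in\F$ such that
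\[
\mathbb{P}\big(\|\tilde f-f\|_\nu^2>c\,dk\lambda_\nu^2\big)>1/2 .
\]
\end{thm}

Theorems~\ref{thm2} and~\ref{thm3} identify the price of knowing neither the aggregator nor the noise. It is of order $\log p$ for the symmetric norms and of order $p$ for all seminorms, and bottom-up merging attains it in both cases.

\appendix
\numberwithin{equation}{section}

\section{Proofs}

\subsection{Preparatory lemmas}

We may assume $n\ge2$. Let $\mathcal T$ be the set of triples $\tau=(u,v,w)$ of integers with $0\le u<v<w\le n$. The CUSUM vector of $\tau$ is
\[
C_\tau=\sqrt{\frac{(v-u)(w-v)}{w-u}}\,\big(\bar X_{(u,v]}-\bar X_{(v,w]}\big).
\]
We call $(u,w]$ the \emph{support} of $\tau$ and put $G_\tau=\{u+1,\ldots,w-1\}$, which is a nonempty subset of the support. A triple is \emph{uncut} by $P$ if $P\cap G_\tau=\emptyset$, that is, if its support lies in one segment of $P$. We use the conventions $0/0=0$ and $\max\emptyset=0$.

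\begin{lem}\label{lem1}
Let $P,Q$ be segmentations and let $\nu$ be an aggregator.
\begin{enumerate}
\item[(i)] $\|X^{P\cup Q}-X^P\|_\nu^2\le2|Q|D^2$, where $D=\max\{\nu(C_\tau):\tau\text{ is uncut by }P\}$.
\item[(ii)] If $u,v,w\in P\cup\{0,n\}$ and $\tau=(u,v,w)$ is uncut by $Q$, then
\[
\nu(C_\tau)^2\le\sum_{t=u+1}^w\nu\big(X_t^{P\cup Q}-X_t^Q\big)^2 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) At most $2|Q|$ segments of $P\cup Q$ are not segments of $P$, and only these contribute. Let $B$ be one of them. Write the segment of $P$ containing it as a union $I=A_1\cup B\cup A_2$ of consecutive intervals. Omitting any empty $A_i$, we have $\bar X_B-\bar X_I=\sum_i(|A_i|/|I|)(\bar X_B-\bar X_{A_i})$. Therefore
\[
|B|^{1/2}\nu(\bar X_B-\bar X_I)\le D\sum_i\frac{\sqrt{|A_i|(|A_i|+|B|)}}{|I|}\le D\sum_i\frac{|A_i|+|B|/2}{|I|}\le D .
\]

(ii) We have $C_\tau=\sum_{t=u+1}^w\psi_tX_t$, where $\sum\psi_t=0$, $\sum\psi_t^2=1$, and $\psi$ is constant on $(u,v]$ and on $(v,w]$. Both intervals are unions of segments of $P\cup Q$, and $X^Q$ is constant on $(u,w]$. Hence $C_\tau=\sum\psi_t(X_t^{P\cup Q}-X_t^Q)$. Apply the triangle and Cauchy--Schwarz inequalities.
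\end{proof}

The next lemma is the main step. Its hypothesis bounds the total sensitivity, in the sense of \citet{ls}, under every weighting. For quadratic forms, the self-normalization in its proof resembles that of the scatter estimator of \citet{tyler}.

\begin{lem}\label{lem2}
Let $a>0$, and let $\mathcal G$ be a nonempty set of functions $g:\mathcal T\to[0,\infty)$ such that
\begin{equation}\label{sens}
\sum_{\tau\in\mathcal T}\;\sup_{g\in\mathcal G}\frac{z_\tau g(\tau)}{\sum_{\tau'}z_{\tau'}g(\tau')}\le\sigma\qquad\text{for all }z\in[0,\infty)^{\mathcal T}.
\end{equation}
Then there are a segmentation $P_0$ with $|P_0|\le a\sigma$, a set $\mathcal S\subseteq\mathcal T$ partitioned into at most $a\sigma+1$ classes, and numbers $m_\tau>0$ and $z_\tau\in[0,m_\tau]$ for $\tau\in\mathcal S$, with the following properties. Writing $s(g)=a^{-1}\sum_{\tau\in\mathcal S}z_\tau g(\tau)$,
\begin{enumerate}
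\item[(a)] $g(\tau)\le2s(g)$ for all $g\in\mathcal G$ and all $\tau\in\mathcal T$ uncut by $P_0$;
\item[(b)] $z_\tau g(\tau)\le m_\tau s(g)$ for all $g\in\mathcal G$ and $\tau\in\mathcal S$;
\item[(c)] the sum of $m_\tau$ over each class is at most $2$;
\item[(d)] for each $t$, the triples in $\mathcal S$ whose support contains $t$ belong to at most two classes.
\end{enumerate}
\end{lem}

\begin{proof}
Multiplying any $g$ by a positive constant changes neither the hypothesis nor the conclusion. We therefore assume that $g\le1$ for all $g\in\mathcal G$.

\emph{Step 1: a fixed point.} Fix $\epsilon>0$. For $z\in[0,1]^{\mathcal T}$ define
\[
s_z(g)=\epsilon+\frac1a\sum_\tau z_\tau g(\tau),\qquad
x_\tau(z)=\sup_{g\in\mathcal G}\frac{g(\tau)}{s_z(g)},\qquad
\varphi_\tau(z)=\min\{1,(x_\tau(z)-1)_+\}.
\]
The ratios $g(\tau)/s_z(g)$ are bounded and Lipschitz in $z$, uniformly in $g$, so $x_\tau$ and $\varphi_\tau$ are continuous. Consider the polytope of fractional packings
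\[
\mathcal Y=\Big\{y\in[0,\infty)^{\mathcal T}:\sum_{\tau:\,h\in G_\tau}y_\tau\le1\text{ for }h=1,\ldots,n-1\Big\}\subseteq[0,1]^{\mathcal T}.
\]
Send $(z,y)\in[0,1]^{\mathcal T}\times\mathcal Y$ to the set of pairs $(z',y')$ such that
\[
z'_\tau=\frac{y_\tau\varphi_\tau(z)}{\max\{1,x_\tau(z)\}}\quad\text{for all }\tau,\qquad
y'\text{ maximizes }\sum_\tau y'_\tau\varphi_\tau(z)\text{ over }\mathcal Y .
\]
This correspondence maps a compact convex set into itself. It has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $(z,y)$, at which we evaluate $x_\tau$ and $\varphi_\tau$ from now on.

Put $m_\tau=y_\tau\varphi_\tau$ and $\mathcal S=\{\tau:m_\tau>0\}$. Outside $\mathcal S$ we have $z_\tau=0$. On $\mathcal S$ we have $x_\tau>1$ and $m_\tau=z_\tau x_\tau$. Hence $z_\tau\le m_\tau$, and (b) holds with $s_z$ in place of $s$. By \eqref{sens},
\[
\sum_\tau m_\tau=\sum_\tau z_\tau x_\tau\le a\sigma .
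\]

\emph{Step 2: the segmentation.} The vector $y$ solves a linear program with value $\sum m_\tau$. By duality and complementary slackness, there is a nonnegative measure $\pi$ on $\{1,\ldots,n-1\}$, of total mass at most $a\sigma$, such that
\[
\pi(G_\tau)\ge\varphi_\tau\quad\text{for all }\tau,\qquad\pi(G_\tau)=\varphi_\tau\le1\quad\text{for }\tau\in\mathcal S .
\]
Let $F(h)=\pi(\{1,\ldots,h\})$ and $F(0)=0$, so that $\pi(G_\tau)=F(w-1)-F(u)$. Define
\[
P_0=\{h:\lfloor F(h)\rfloor>\lfloor F(h-1)\rfloor\}.
\]
Then $|P_0|\le a\sigma$. If $\tau$ is uncut by $P_0$, then $\lfloor F(w-1)\rfloor=\lfloor F(u)\rfloor$. Thus $\varphi_\tau<1$, and so $x_\tau<2$. This is (a) with $s_z$ in place of $s$.

\emph{Step 3: the classes.} Place $\tau=(u,v,w)\in\mathcal S$ in class $\lfloor F(u)\rfloor$. There are at most $a\sigma+1$ classes. If $t\in(u,w]$, then $F(u)\le F(t-1)\le F(u)+1$. The class of $\tau$ is therefore $\lfloor F(t-1)\rfloor$ or one less, which proves (d). Every triple in class $i$ has $i\le F(u)$ and $F(w-1)<i+2$. So the union $U$ of their sets $G_\tau$ has $\pi(U)\le2$. Since $y\in\mathcal Y$,
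\[
\sum_{\tau\text{ in class }i}m_\tau=\sum_{\tau\text{ in class }i}y_\tau\pi(G_\tau)\le\pi(U)\le2,
\]
which proves (c).

Finally, let $\epsilon\to0$ along a sequence on which $P_0$, $\mathcal S$ and the classes are constant and $(z,m)$ converges. All the inequalities pass to the limit. Delete from $\mathcal S$ the triples whose limiting $m_\tau$ is zero.
\end{proof}

The set $\mathcal S$ may be large. The next lemma says what must be preserved when it is thinned.

\begin{lem}\label{lem3}
In the setting of Lemma~\ref{lem2}, let $r_\tau\ge0$, $\tau\in\mathcal S$, be numbers of which at most $R$ are nonzero. Suppose that the sum of $r_\tau m_\tau$ over each class is at most $3$. Form $P$ by adding to $P_0$ the points $u,v,w$, other than $0$ and $n$, of all triples with $r_\tau>0$, so that $|P|\le a\sigma+3R$. Let $|Q|\le k$. Put $\omega_\tau=r_\tau z_\tau$ if $\tau\in\mathcal S$ is uncut by $Q$, and $\omega_\tau=0$ otherwise.
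\begin{enumerate}
\item[(i)] If $g\in\mathcal G$ satisfies
\begin{equation}\label{keep}
\sum_{\tau\in\mathcal S}r_\tau z_\tau g(\tau)\ge102\,k\,s(g),
\end{equation}
then $g(\tau_0)\le(48k)^{-1}\sum_\tau\omega_\tau g(\tau)$ for every $\tau_0$ uncut by $P$.
\item[(ii)] If an aggregator $\nu$ satisfies $\nu(C_{\tau_0})^2\le(12k)^{-1}\sum_\tau\omega_\tau\nu(C_\tau)^2$ for every $\tau_0$ uncut by $P$, then $P$ dominates $Q$ under $\nu$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) By (d), the triples of $\mathcal S$ that are cut by $Q$ lie in at most $2k$ classes. By (b), they contribute at most $6ks(g)$ to the left side of \eqref{keep}. Hence $\sum\omega_\tau g(\tau)\ge96ks(g)$. Since $\tau_0$ is also uncut by $P_0$, the claim follows from (a).

(ii) We have $\omega_\tau\le r_\tau m_\tau$. So by (d), the weights $\omega_\tau$ of the triples whose support contains a given $t$ sum to at most $6$. The two parts of Lemma~\ref{lem1} now give
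\[
\|X^{P\cup Q}-X^P\|_\nu^2\le\frac16\sum_\tau\omega_\tau\nu(C_\tau)^2\le\|X^{P\cup Q}-X^Q\|_\nu^2 .\qedhere
\]
\end{proof}

For the lower bounds, we say that $x_1,\ldots,x_K\in\R^p$ and $\nu_1,\ldots,\nu_K\in\F$ form a \emph{separated system of size $K$} if
\[
\nu_j(x_j)>0\quad\text{and}\quad\sum_{l\ne j}\nu_j(x_l)^2\le\frac{\nu_j(x_j)^2}{32}\qquad\text{for all }j .
\]
For $k\ge2$ we write $k'=\lfloor k/2\rfloor$, so that $k'\ge k/3$.

\begin{lem}\label{lem4}
Given a separated system of size $K$ and $k\ge2$, there are data and segmentations $Q_1,\ldots,Q_K$, each of size at most $k$, with the following property. Every $P$ with $|P|<Kk'/2$ fails to dominate $Q_j$ under $\nu_j$ for more than $K/2$ values of $j$. In particular, $M(\F,k)\ge Kk/6$.
\end{lem}

\begin{proof}
Let $n=3Kk'$. The data are zero except for spikes at times $2,5,8,\ldots$. For each $j$, exactly $k'$ spikes equal $x_j$, and we say that these have type $j$. Let $Q_j$ consist of $t-1$ and $t$ for all spike times $t$ of type $j$.

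Call a spike isolated if it forms a segment of $P$ on its own. Fewer than $Kk'/4$ spikes are isolated. Hence more than $K/2$ types have more than $k'/2$ spikes that are not isolated. Fix such a type $j$ and normalize so that $\nu_j(x_j)=1$. Then $\nu_j(x_l)\le1$ for all $l$.

Spikes occupy at most half of any interval of length at least $2$. So at a spike $t$ of type $j$ that is not isolated, $\nu_j(X_t^P)\le1/2$, whereas $X_t^{P\cup Q_j}=x_j$. It follows that
\[
\|X^{P\cup Q_j}-X^P\|_{\nu_j}^2>k'/8 .
\]
Let $Z$ be the data with the spikes of type $j$ replaced by zero. Then $X-Z$ is constant on the segments of $Q_j$. Averaging over segments does not increase $\|\cdot\|_{\nu_j}$, by Jensen's inequality, so
\[
\|X^{P\cup Q_j}-X^{Q_j}\|_{\nu_j}^2=\|Z^{P\cup Q_j}-Z^{Q_j}\|_{\nu_j}^2\le4\|Z\|_{\nu_j}^2\le k'/8 .\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems \ref{thm1}--\ref{thm3}}

\begin{proof}[\bf Proof of Theorem~\ref{thm1}]
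We apply Lemma~\ref{lem2} with $a=1000k$.

\emph{Upper bound for a family with a profile.} Put $\phi_\tau=\Phi(C_\tau)$, and let $\mathcal G$ consist of the functions $\tau\mapsto\langle e,\phi_\tau\rangle^2$ for $e\in\R^d$. With $S=\sum z_\tau\phi_\tau\phi_\tau^\top$ and $S^+$ its pseudoinverse, the left side of \eqref{sens} equals $\sum z_\tau\phi_\tau^\top S^+\phi_\tau=\mathrm{rank}(S)$. So Lemma~\ref{lem2} applies with $\sigma=d$.

To thin $\mathcal S$ we use the following extension of the theorem of \citet{bss}, due to \citet[Theorem~3 of the arXiv version]{dhs}. For any finite collection of positive semidefinite $D\times D$ matrices $B_\tau$, there are $r_\tau\ge0$, at most $CD$ of them nonzero, such that
\[
\sum B_\tau\preceq\sum r_\tau B_\tau\preceq\frac32\sum B_\tau .
\]
For $\tau\in\mathcal S$, let $B_\tau$ be block diagonal with two blocks. The first is $z_\tau\phi_\tau\phi_\tau^\top$. The second is a diagonal matrix indexed by the classes, whose only nonzero entry is $m_\tau$, at the class of $\tau$. Then $D\le d+ad+1$.

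The second block and (c) show that $r_\tau m_\tau$ sums to at most $3$ over each class. The first block gives $\sum r_\tau z_\tau g(\tau)\ge as(g)$, and hence \eqref{keep}, for all $g\in\mathcal G$. The segmentation $P$ of Lemma~\ref{lem3} has $|P|\le Cdk$.

Fix $Q$ with $|Q|\le k$ and a triple $\tau_0$ uncut by $P$. Lemma~\ref{lem3}(i) says that
\[
\phi_{\tau_0}\phi_{\tau_0}^\top\preceq(48k)^{-1}V,\qquad V=\sum_\tau\omega_\tau\phi_\tau\phi_\tau^\top .
\]
Thus $\phi_{\tau_0}$ lies in the range of $V$, and $\phi_{\tau_0}^\top V^+\phi_{\tau_0}\le(48k)^{-1}$. With $\alpha_\tau=\omega_\tau^{1/2}\phi_\tau^\top V^+\phi_{\tau_0}$, this gives $\phi_{\tau_0}=\sum\alpha_\tau\omega_\tau^{1/2}\phi_\tau$ and $\sum\alpha_\tau^2\le(48k)^{-1}$. By \eqref{profile} and the Cauchy--Schwarz inequality, every $\nu\in\F$ satisfies
\[
\nu(C_{\tau_0})^2\le\tilde\nu(\phi_{\tau_0})^2\le\frac1{48k}\sum_\tau\omega_\tau\tilde\nu(\phi_\tau)^2\le\frac1{12k}\sum_\tau\omega_\tau\nu(C_\tau)^2 .
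\]
Lemma~\ref{lem3}(ii) gives $M(\F,k)\le Cdk$. By Section~\ref{sec:fam}, this covers $\Fsym$ and $\Fall$.

\emph{Upper bound for $\FL$.} Let $\mathcal G$ consist of the functions $g_\theta(\tau)=\|C_\tau\|_{1/\theta}^2$ for $\theta\in[0,1]$, and put $b=\lceil\sqrt{2\log p}\,\rceil$. For weights $z$ such that some $z_\tau C_\tau\ne0$, define
\[
H(\theta)=\log\sum_\tau z_\tau g_\theta(\tau).
\]
By H\"older's inequality each nonzero $g_\theta(\tau)$ is log-convex in $\theta$, so $H$ is convex. For $\theta\le\theta'$ we have $\|x\|_{1/\theta}\le\|x\|_{1/\theta'}\le p^{\theta'-\theta}\|x\|_{1/\theta}$, so the slopes of $H$ lie in $[0,b^2]$.

Take as knots the multiples of $1/b$ in $[0,1]$, together with one minimizer of $H(\theta)-jb\theta$ for each $j=1,\ldots,b-1$. There are at most $2b$ knots. Consecutive knots are at most $1/b$ apart, and the slope of $H$ varies by at most $b$ between them. The piecewise linear interpolant $\bar H$ of $H$ at the knots therefore satisfies
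\begin{equation}\label{chord}
\bar H-1\le H\le\bar H .
\end{equation}
Between consecutive knots, $g_\theta(\tau)\exp\{-\bar H(\theta)\}$ is convex in $\theta$ and so is largest at a knot. Hence
\[
\sup_\theta\,g_\theta(\tau)\exp\{-H(\theta)\}\le3\sum_{\theta\text{ a knot}}g_\theta(\tau)\exp\{-H(\theta)\}.
\]
Multiplying by $z_\tau$ and summing over $\tau$ proves \eqref{sens} with $\sigma=6b$. If all $z_\tau C_\tau$ vanish, \eqref{sens} is trivial.

Now let $z$ and $m$ be given by Lemma~\ref{lem2}. If all $z_\tau C_\tau$ vanish, then $r=0$ satisfies \eqref{keep}. Otherwise consider the knots for this $z$ and the midpoints between consecutive knots, at most $4b$ points in all. By Carath\'eodory's theorem for cones, there are $r_\tau\ge0$, at most $4b+a\sigma+1$ of them nonzero, with two properties. First, $\sum r_\tau m_\tau=\sum m_\tau$ on each class. Second, the convex function
\[
H^*(\theta)=\log\sum_\tau r_\tau z_\tau g_\theta(\tau)
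\]
agrees with $H$ at all knots and midpoints.

Between consecutive knots, $H^*-\bar H$ is convex and vanishes at both ends. It is at least $-1$ at the midpoint, by \eqref{chord}. By convexity it is then at least $-2$ throughout. Hence $H^*\ge H-2$ on $[0,1]$. As $\exp(-2)\,a\ge102k$, inequality \eqref{keep} holds for every $g_\theta$. The two parts of Lemma~\ref{lem3} give $M(\FL,k)\le Cbk$.

\emph{Lower bounds.} By Lemma~\ref{lem4} it suffices to exhibit separated systems. For $\Fall$, take the $p$ coordinate vectors and the absolute values of the $p$ coordinates.

Let $\mathbf 1_s\in\R^p$ have its first $s$ entries equal to $1$ and the others equal to $0$. For integers $j\ge0$ with $4^j\le p$, define vectors and symmetric norms by
\begin{equation}\label{top}
h_j=2^{-j}\mathbf 1_{4^j},\qquad T_j(x)=2^{-j}\sum_{i=1}^{4^j}x_i^*,\qquad\text{so that}\quad T_j(h_l)=2^{-|j-l|}.
\end{equation}
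The pairs $(h_j,T_j)$ with $j$ divisible by $4$ form a separated system, because $2\sum_{i\ge1}2^{-8i}<1/32$. Its size is at least $\log_{256}p$, which settles $\Fsym$.

For the $L_q$ norms, let $J=\lfloor\frac14\sqrt{\log_2p}\rfloor$. If $J=0$, use a system of size one. Otherwise, for $0\le j,l\le J$, let $x_l=2^{-4l^2}\mathbf 1_{2^{16Jl}}$, and let $\nu_j$ be the $L_q$ norm with $q=2J/j\in[2,\infty]$. Then
\[
\nu_j(x_l)=2^{8jl-4l^2}=2^{-4(j-l)^2}\nu_j(x_j).
\]
In both cases we have a separated system of size $J+1\ge\frac14\sqrt{\log_2p}$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor}]
Apply Theorem~\ref{thm1} to $\Fall$. For $\nu(x)=|\langle e,x\rangle|$, inequality \eqref{rss} reads $e^\top W(P)e\le e^\top W(Q)e$. For the lower bound, let each series be a step function with $k$ jumps, with all $kp$ locations distinct. Every diagonal entry of $W(P)$ must then vanish, so $P$ contains all these locations.
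\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm2}]
A pass at most halves the number of segments. Hence $\hat P$ has fewer than $12d(2k+1)\le36dk$ segments.

Fix $\nu\in\F$ and a segment $J$ of $\hat P$. We claim that every contrast $Y$ of $J$ satisfies
\begin{equation}\label{contrast}
\nu(Y)\le7\sqrt d\,\lambda_\nu .
\end{equation}
This is trivial if $J$ is a singleton. Otherwise $J$ escaped veto in a pass that began with more than $6d(2k+1)$ segments, and that pass had at least $2k+1$ rounds. As in \citet{adhls,adls}, we compare $J$ with retained candidates that contain no change.

The signal is nonconstant on at most $2k$ candidates, and different rounds veto different candidates. So in some round, all members $\Phi(Y_i)$ of the spanner come from candidates on which $f$ is constant. For these contrasts, \eqref{level} gives $\nu(Y_i)\le2\lambda_\nu$. The vector $\Phi(Y)$ was on the list in that round, so $\Phi(Y)=\sum_i\alpha_i\Phi(Y_i)$ with $\sum_i|\alpha_i|\le\sqrt{3d}$. By \eqref{profile},
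\[
\nu(Y)\le\tilde\nu(\Phi(Y))\le2\sum_i|\alpha_i|\,\nu(Y_i)\le4\sqrt{3d}\,\lambda_\nu,
\]
which proves \eqref{contrast}.

Any interval $A\subseteq J$ is a disjoint union of dyadic blocks $B$, at most two of each length. For these blocks, $\sum|B|^{1/2}\le2|A|^{1/2}/(1-2^{-1/2})\le7|A|^{1/2}$. Since $|A|(\bar X_A-\bar X_J)=\sum|B|^{1/2}Y_{B,J}$, we obtain $|A|^{1/2}\nu(\bar X_A-\bar X_J)\le49\sqrt d\,\lambda_\nu$. If $f$ takes a constant value $f_A$ on $A$, it follows that
\begin{equation}\label{piece}
|A|^{1/2}\,\nu(f_A-\bar X_J)\le50\sqrt d\,\lambda_\nu .
\end{equation}

A segment of $\hat P$ on which $f$ is constant contributes at most $\lambda_\nu^2$ to $\|\hat f-f\|_\nu^2$. The true change-points divide the remaining segments into at most $2k$ intervals, to each of which \eqref{piece} applies. Thus $\|\hat f-f\|_\nu^2\le(36+5000)dk\lambda_\nu^2$, which is \eqref{risk}.

Finally, let $h=\min\{\mathrm{dist}(\eta_\ell,\hat P),\delta_\ell\}$ and suppose that $h\ge1$. The intervals $(\eta_\ell-h,\eta_\ell]$ and $(\eta_\ell,\eta_\ell+h]$ lie in the same segment of $\hat P$, and $f$ is constant on each. Applying \eqref{piece} to both gives $h^{1/2}\nu(\vartheta_\ell)\le100\sqrt d\,\lambda_\nu$, which is \eqref{loc}.
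\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm3}]
We construct data with $K$ types of spike, any one of which could be the signal. An accurate estimator has to retain many of the types, and then pays for all of them.

\emph{Step 1: vectors and norms.} We find $\zeta\in(0,1]$, vectors $x_1,\ldots,x_K$ and $\mu_1,\ldots,\mu_K\in\F$ such that
\begin{equation}\label{system}
\mu_j(x_j)=1,\qquad\mu_j(x_l)\le\zeta\quad(l\ne j),\qquad\min(K,\zeta^{-2})\ge c_1d,
\end{equation}
for an absolute constant $c_1>0$. For $\Fall$, take the coordinate vectors, the absolute coordinates and $\zeta=p^{-1/2}$.

For $\Fsym$ we combine the scales in \eqref{top} along graphs of polynomials, as in the designs of \citet{nw}. Let $r$ be the largest prime with $4^{2r^2}\le p$. If $p_0$ is large then $r\ge7$, and Bertrand's postulate gives $r^2\asymp\log p$. For $\alpha,\beta\in\{0,\ldots,r-1\}$, let
\[
A_{\alpha,\beta}=\big\{2ri+\big((\alpha i^2+\beta i)\bmod r\big):i=0,\ldots,r-1\big\}\subseteq[0,2r^2).
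\]
To each of these $K=r^2$ sets $A$ attach the vector $x_A=\sum_{j\in A}h_j$ and the symmetric norm $T_A=\sum_{j\in A}T_j$. Each $T_j$ is additive on nonnegative nonincreasing vectors, so
\[
T_A(x_{A'})=\sum_{j\in A}\sum_{l\in A'}2^{-|j-l|}.
\]
In particular $T_A(x_A)\ge r$.

Suppose that $A$ and $A'$ come from different pairs $(\alpha,\beta)$. Elements with different indices $i$ are more than $r$ apart, and such terms contribute at most $r^22^{-r-1}\le1$ in total. For elements with the same index $i$, the difference $j-l$ is, modulo $r$, a nonconstant polynomial in $i$ of degree at most two. It takes each integer value at most twice, so these terms contribute at most $2\sum_{s\in\mathbb Z}2^{-|s|}=6$. Thus \eqref{system} holds for the norms $T_A/T_A(x_A)$, with $\zeta=7/r$.

In both cases define $\nu_j=\max\{\mu_j,\zeta\max_l\mu_l\}$. Then $\nu_j\in\F$, and $\nu_j(x_l)=\zeta$ for $l\ne j$.

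\emph{Step 2: one distribution with $K$ explanations.} Let $\xi_{l,t}$, for $l\le K$ and $t\le n$, be independent. Each equals $1$ or $-1$ with probability $k'/(4n)$ apiece, and $0$ otherwise. Put
\[
X_t=\sum_l\xi_{l,t}x_l,\qquad f_t^j=\xi_{j,t}x_j,\qquad\varepsilon_t^j=X_t-f_t^j,\qquad U_j=\{t:\xi_{j,t}\ne0\}.
\]
For each $j$, the vectors $\varepsilon^j_t$ are i.i.d., bounded, symmetric and independent of $f^j$. As $n\to\infty$, $|U_j|$ converges in law to a Poisson variable with mean $k'/2$. That variable lies in $[k'/4,k']$ with a probability that is positive for every $k'\ge1$ and tends to one as $k'\to\infty$. So there is an absolute constant $c_0>0$ such that, for large $n$,
\[
\mathbb P(k'/4\le|U_j|\le k')\ge c_0 .
\]
On this event $f^j$ has at most $k$ change-points.

Let $E$ be the event that at most $n^{1/4}$ of the $\xi_{l,t}$ are nonzero, and that any two nonzero ones are at least $n^{1/2}$ apart in time. For fixed $p$ and $k$ we have $\mathbb P(E)\to1$. On $E$ the sets $U_l$ are disjoint, and an interval containing $s$ spikes has length at least $s^2$. Hence, on $E$, the level \eqref{level} of $\varepsilon^j$ under $\nu_j$ is at most $\zeta$ for every $j$.

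\emph{Step 3: the contradiction.} Suppose that the conclusion fails for an estimator $\tilde f$ and a constant $c$. Call $j$ \emph{good} if $E$ occurs, $k'/4\le|U_j|\le k'$ and
\begin{equation}\label{good}
\|\tilde f-f^j\|_{\nu_j}^2\le3cdk'\zeta^2 .
\end{equation}
Conditioning on $f^j$ and using $k\le3k'$ shows that $j$ is good with probability at least $c_0/2-\mathbb P(E^c)$. This is at least $c_0/4$ for $n\ge n_0(p,k)$. So there is an outcome with at least $c_0K/4$ good indices, and we fix it.

Assume that $c\le c_1/96$, so that the right side of \eqref{good} is at most $k'/32$. Let $l$ be good. Each $t\in U_l$ with $\mu_l(\tilde f_t)<1/2$ contributes more than $1/4$ to $\|\tilde f-f^l\|_{\nu_l}^2$, so there are at most $k'/8$ such times. At least $k'/8$ times $t\in U_l$ therefore have $\mu_l(\tilde f_t)\ge1/2$. For any $j\ne l$, these times satisfy $f_t^j=0$ and $\nu_j(\tilde f_t)\ge\zeta/2$. Taking $j$ good and summing over the other good indices, we get
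\[
3cdk'\zeta^2\ge\Big(\frac{c_0K}4-1\Big)\frac{k'}8\cdot\frac{\zeta^2}4,
\qquad\text{and hence}\qquad96\,cd\ge\frac{c_0c_1d}4-1 .
\]
This is false if $c$ is a small enough absolute constant and $p_0$ is large enough.
\end{proof}

\section{Extension to arbitrary families of aggregators}

Let $\F$ be any family of aggregators that contains a nonzero one. Its total sensitivity is
\[
\sigma(\F)=\sup_{J\ge1}\;\sup_{x_1,\ldots,x_J\in\R^p}\;\sum_{i=1}^J\,\sup_{\nu\in\F}\frac{\nu(x_i)^2}{\sum_l\nu(x_l)^2}.
\]
We have $1\le\sigma(\F)\le p$. For the upper bound, let $\Pi$ be the orthogonal projection onto the column space of the matrix with rows $x_i^\top$. Then $x_i=\sum_l\Pi_{il}x_l$ and $\sum_l\Pi_{il}^2=\Pi_{ii}$, so the $i$th term is at most $\Pi_{ii}$.

Let $M^*(\F,k)$ be the least $M$ with the following property. For all data there is a random segmentation $P$, always of size at most $M$, such that for each $\nu\in\F$,
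\[
\mathbb P\big(P\text{ dominates every $Q$ with $|Q|\le k$ under }\nu\big)\ge0.99 .
\]

\begin{Thm}\label{thmB}
For every such family $\F$ and all $k\ge2$, we have $M^*(\F,k)\asymp k\,\sigma(\F)$.
\end{Thm}

\begin{proof}
Write $\sigma=\sigma(\F)$. The functions $g(\tau)=\nu(C_\tau)^2$, $\nu\in\F$, satisfy \eqref{sens}, as we see by applying the definition of $\sigma(\F)$ to the vectors $z_\tau^{1/2}C_\tau$. Apply Lemma~\ref{lem2} with $a=1000k$. Independently in each class, select at most one triple, choosing $\tau$ with probability $m_\tau/2$. This is possible by (c). Put $r_\tau=2/m_\tau$ for the selected triples and $r_\tau=0$ for the others.

For fixed $g$, property (b) shows that $\sum r_\tau z_\tau g(\tau)$ is a sum over the classes of independent variables with values in $[0,2s(g)]$. Its mean is $as(g)$, so its variance is at most $2as(g)^2$. By Chebyshev's inequality, it is at least $as(g)/2$ with probability at least $1-8/a\ge0.99$. On that event \eqref{keep} holds, and Lemma~\ref{lem3} shows that $P$ dominates every $Q$ with $|Q|\le k$ under $\nu$. Since $|P|\le4a\sigma+3$, the upper bound follows.

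For the lower bound, choose $x_i$ and $\nu_i\in\F$ such that the numbers $s_i=\nu_i(x_i)^2/D_i$, where $D_i=\sum_l\nu_i(x_l)^2$, sum to at least $\sigma/2$. Retain each index $i$ independently with probability $s_i/64$. For retained $i$ put $x_i'=s_i^{-1/2}x_i$, so that $\nu_i(x_i')^2=D_i>0$. Given that $i$ is retained,
\[
\mathbb E\sum_{l\ne i,\ l\text{ retained}}\nu_i(x_l')^2\le D_i/64 .
\]
By Markov's inequality, this sum is at most $D_i/32$ with probability at least $1/2$. The retained indices for which this happens form a separated system, whose expected size is at least $\sigma/256$. Hence a separated system of size $K\ge\sigma/256$ exists.

Take the data of Lemma~\ref{lem4}. If a random $P$ always has size less than $Kk'/2$, then averaging over $j$ shows that, for some $j$, it fails to dominate $Q_j$ under $\nu_j$ with probability greater than $1/2$. Thus $M^*(\F,k)\ge Kk'/2\ge ck\sigma$.
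\end{proof}

\end{document}
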